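# A Schur–Horn Theorem with a Margin for Affine Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine space of real symmetric $n\times n$ matrices can contain a matrix with eigenvalues $\lambda$ only if it contains one whose eigenvalues are majorized by $\lambda$. When the space is defined by prescribing the diagonal, this condition is sufficient by the Schur–Horn theorem. We prove that it remains sufficient for any affine space of matrices of the correct trace, provided that it holds with a margin and that a parameter $\gamma$ is small in terms of the margin. Here $\gamma$ is the normalized spectral distance from a Gaussian matrix to the associated linear space. Both the eigenvalues and the constraints are met exactly. The result covers every pattern of prescribed entries that includes the diagonal and occupies a sufficiently small fraction of each row, the fraction depending only on the margin. For spectra that do not thin out at their ends, a margin of order $\gamma$ suffices, and this order cannot be improved. Under the same hypotheses, a randomized method approximates a solution with polynomially many matrix operations and semidefinite programs.

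**Key words.** Schur–Horn theorem, majorization, inverse eigenvalue problem, matrix completion, semidefinite relaxation.

**AMS(MOS) subject classifications.** 15A29, 65F18, 15A83, 90C22.

## 1. Introduction.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $y_1\ge\dots\ge y_n$ have the same sum. We write $y\prec\lambda$, and say that $y$ is majorized by $\lambda$, if $y_1+\dots+y_k\le\lambda_1+\dots+\lambda_k$ for all $k$. The Schur–Horn theorem [13] can be put in the following form.

THEOREM 1.1. *(Schur–Horn) Let $\mathcal A$ be the set of real symmetric matrices with a given diagonal. Then $\mathcal A$ contains a matrix with eigenvalues $\lambda$ if and only if it contains a matrix with eigenvalues $y\prec\lambda$.*

Chu [9] gave numerical methods for finding the matrix. He noted that the problem has many more unknowns than equations, and that it may nevertheless become unsolvable when further structure is imposed. He asked what additional conditions make the structured problem solvable.

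We study this question for an arbitrary affine space $\mathcal A$ of real symmetric matrices. The task of finding a matrix in $\mathcal A$ with eigenvalues $\lambda$ will be called (AIEP). The condition in Theorem 1.1 is still necessary, and it is a semidefinite feasibility problem. We shall show that it is nearly sufficient for a large class of spaces, which includes spaces defined by a positive fraction of $n^2$ equations.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle:=\operatorname{tr}A^TB$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $\mathcal M(\Lambda)\subset\mathcal S$ be the set of matrices with the eigenvalues of $\Lambda:=\operatorname{diag}(\lambda)$. We assume that $\lambda$ is not constant, and put

$$\bar\lambda:=\frac1n\sum_i\lambda_i,\qquad s:=\lambda_1-\lambda_n,\qquad \sigma^2:=\frac1{ns^2}\sum_i(\lambda_i-\bar\lambda)^2 .$$

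Every solution has trace $n\bar\lambda$, so *we always include this equation among those defining $\mathcal A$.* Let $\mathcal L$ be the linear space parallel to $\mathcal A$. Its orthogonal complement $\mathcal V$ in $\mathcal S$ contains $I$, and $m:=\dim\mathcal V$ is the number of constraints. We measure residuals by the seminorm

$$\|Z\|_{\mathcal L}:=\min_{Z'\in\mathcal L}\|Z-Z'\|=\max_{\beta\in\mathcal B}\langle\beta,Z\rangle,\qquad \mathcal B:=\{\beta\in\mathcal V:\|\beta\|_1\le1\}. \tag{1}$$

With $G$ a standard Gaussian vector of the Euclidean space $\mathcal S$, define

$$\gamma:=\frac{\mathbb E\|G\|_{\mathcal L}}{\sqrt n}. \tag{2}$$

Since $\|G\|$ is of order $\sqrt n$, a small $\gamma$ means that a typical symmetric matrix is relatively close to $\mathcal L$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

Our first result holds for any spectrum.

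THEOREM 1.2. *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1/2$ and $w:=\lfloor\epsilon n\rfloor$. Suppose that $\gamma\le c\,\epsilon^{3/2}\sigma^4$, and that $\mathcal A$ contains a matrix $Y$ whose eigenvalues satisfy*

$$\sum_{i=1}^k y_i\le\sum_{i=1}^k(\lambda_{i+w}-\epsilon s),\qquad \sum_{i=1}^k y_{n+1-i}\ge\sum_{i=1}^k(\lambda_{n+1-i-w}+\epsilon s) \tag{3}$$

*for $1\le k\le n/2$. Then $\mathcal A$ contains a matrix with eigenvalues exactly $\lambda$.*

For $\epsilon=0$, the inequalities (3) say precisely that $y\prec\lambda$. We shall see that (3) implies $\sigma^2\ge\epsilon^3$. Hence $\gamma\le c\,\epsilon^{15/2}$ suffices whatever $\lambda$ may be.

The shift by $w$ is needed when the extreme eigenvalues are isolated. For $\kappa\ge1$, call $\lambda$ *$\kappa$-regular* if

$$\lambda_1-\lambda_{j+1}\le\kappa s\,j/n,\qquad \lambda_{n-j}-\lambda_n\le\kappa s\,j/n\qquad(1\le j<n). \tag{4}$$

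Equally spaced eigenvalues are $2$-regular. The spectrum of a projection of rank $r$ is $\kappa$-regular with $\kappa=n/\min(r,n-r)$. For regular spectra we obtain the optimal order of the margin.

THEOREM 1.3. *There is an absolute constant $c>0$ with the following property. Let $\lambda$ be $\kappa$-regular, let $0<\delta<1$, and suppose that $\gamma\le c\,\delta\,\kappa^{-7/2}$. If $\mathcal A$ contains a matrix $Y$ with eigenvalues*

$$y\prec\bar\lambda+(1-\delta)(\lambda-\bar\lambda), \tag{5}$$

*then $\mathcal A$ contains a matrix with eigenvalues exactly $\lambda$.*

In geometric terms, let $P$ be the orthogonal projection onto $\mathcal V$, let $\lambda$ be $\kappa$-regular with $\bar\lambda=0$, and let $\delta=C\kappa^{7/2}\gamma<1$. Then

$$(1-\delta)\operatorname{conv}P(\mathcal M(\Lambda))\ \subset\ P(\mathcal M(\Lambda))\ \subset\ \operatorname{conv}P(\mathcal M(\Lambda)).$$

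Example 1 in Section 6 shows that $\delta$ cannot be of smaller order than $\gamma$, even when $\kappa=2$.

The parameter $\gamma$ is easy to estimate. From $\|PG\|_F/\sqrt n\le\|G\|_{\mathcal L}\le\|PG\|$ we get

$$\frac{\sqrt m}{2n}\le\gamma\le\frac{\mathbb E\|PG\|}{\sqrt n}. \tag{6}$$

If $V_1,\dots,V_m$ is an orthonormal basis of $\mathcal V$ and $\Delta:=\|\sum V_k^2\|$, then $\mathbb E\|PG\|\le C(\sqrt\Delta+\log^{3/2}n)$ by [2, (1.11)]. If $\mathcal A$ is defined by prescribing at most $d$ entries in each row, the diagonal included, then $\mathbb E\|PG\|\le C\sqrt{d+\log n}$ by [3]. This gives the following consequence.

COROLLARY 1.4. *Let the diagonal and some other entries of a real symmetric matrix be prescribed, at most $d$ in each row, with trace $n\bar\lambda$. A completion with eigenvalues $\lambda$ exists in each of the following cases.*

1. *Some completion satisfies (3), and $d+\log n\le c\,\epsilon^{15}n$.*
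2. *Some completion satisfies (5), $\lambda$ is $\kappa$-regular, and $\delta\ge C\kappa^{7/2}\sqrt{(d+\log n)/n}$.*

In particular, take $Y=\operatorname{diag}(a)$. If $a$ is majorized by $\lambda$ with one of these margins, then the Schur–Horn matrix can be required to vanish at any symmetric set of off-diagonal positions with fewer than $d$ in each row. The margin tends to zero when $d=o(n)$, and Example 2 shows that this condition on $d$ cannot be weakened.

Solvability of the (AIEP) has been characterized for special structures, such as Toeplitz matrices [14] and matrices with prescribed diagonal blocks [15]. For general structures there are locally convergent Newton methods [11] and least squares flows [10]. Candogan, Soh and Chandrasekaran [8] proposed the relaxation used here, which replaces $\mathcal M(\Lambda)$ by its convex hull [20]. They use it to certify infeasibility, and they prove recovery of a planted solution for random spaces of very small dimension.

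The linear image of an orbit is known to be convex, under mild hypotheses, for two or three constraints; see [1, 16]. The extreme point arguments of Barvinok [5] and Pataki [18] allow many constraints, but they bound ranks and multiplicities and do not produce a prescribed spectrum. Closest in spirit to our results is a theorem of Barvinok and Rudelson [6]. They pass from a semidefinite relaxation to an exact solution of rank one under the condition $\Delta\le c/m$, which forces $m=O(\sqrt n)$. Rank one lies outside our hypotheses, and our method is different. We know of no earlier solvability criterion that approaches the necessary one for arbitrary patterns with $o(n)$ entries in each row.

The construction has three steps. In Section 2 we minimize a smoothed residual on $\mathcal M(\Lambda)$ and show that every local minimizer is an approximate solution. In Section 3 we show that a small random rotation makes the linearized problem well conditioned. In Section 4 a Newton iteration removes the remaining error. The cost is discussed in Section 5, and examples are given in Section 6.

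Shifting and scaling do not change $\mathcal L$. In Sections 2–5 we therefore assume that $\bar\lambda=0$ and $s=1$, so that $\|X\|\le1$ and $\|X\|_F^2=n\sigma^2$ on $\mathcal M(\Lambda)$. By (6), the hypotheses of both theorems force $n\ge4$ when $c$ is small.

## 2. Descent on the Isospectral Surface.

We first put (3) and (5) into a common form. For a set $J=\{p_1<\dots<p_k\}\subset\{1,\dots,n\}$, let

$$\operatorname{inv}(J):=\sum_{i=1}^k(p_i-i)=\#\{(i,j):i<j,\ i\notin J,\ j\in J\}.$$

Let $\epsilon>0$ and $B\ge1$. We say that a traceless $Y\in\mathcal S$ has *margin $(\epsilon,B)$* if

$$\sum_{i=1}^k y_i+\epsilon k\le\sum_{i\in J}\lambda_i+\frac Bn\operatorname{inv}(J) \tag{7}$$

whenever $k=|J|\le n/2$ and $\operatorname{inv}(J)\le m$, and if the same is true for $-Y$ and $-\lambda$, with both lists rearranged decreasingly.

Taking $J=\{1\}$ shows that such a $Y$ has $\|Y\|\le1$. Taking $J=\{1,\dots,\lfloor n/2\rfloor\}$ gives $\epsilon n/3\le\frac12\sum|\lambda_i|\le n\sigma/2$, so

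$$\epsilon\le 3\sigma/2\le 3/4. \tag{8}$$

LEMMA 2.1. *If (3) holds, then $Y$ has margin $(\epsilon,1/\epsilon)$ and $\sigma^2\ge\epsilon^3$. If (4) and (5) hold and $\gamma\le\delta/(64\kappa^2)$, then $Y$ has margin $(\delta/(32\kappa),\kappa)$ and $\sigma^2\ge1/(64\kappa)$.*

*Proof.* The hypotheses are invariant under a change of sign, so we need only check (7).

Assume (3). At most $\operatorname{inv}(J)/(\epsilon n)$ indices have $p_i-i>w$, and for these $\lambda_{p_i}\ge\lambda_{i+w}-1$. For the others $\lambda_{p_i}\ge\lambda_{i+w}$. This proves (7). The case $k=1$ of (3) gives $\lambda_{1+w}-\lambda_{n-w}\ge2\epsilon$. Thus at least $w+1>\epsilon n$ eigenvalues have modulus at least $\epsilon$, and $\sigma^2\ge\epsilon^3$.

Assume (4) and (5). One of $\lambda_1,\lambda_n$ has modulus at least $1/2$. By (4), at least $n/(4\kappa)$ eigenvalues of the same sign have modulus at least $1/4$. Hence $\sigma^2\ge1/(64\kappa)$, and the sums $S_k:=\lambda_1+\dots+\lambda_k$ have maximum at least $n/(16\kappa)$. They are concave in $k$ and $S_0=S_n=0$, so $S_k\ge k/(16\kappa)$ for $k\le n/2$. With $\epsilon:=\delta/(32\kappa)$, condition (5) now gives

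$$\sum_{i\le k}y_i+2\epsilon k\le S_k.$$

Let $j$ be the number of elements of $J$ that exceed $k$. Then $j^2\le\operatorname{inv}(J)\le m$. By (4) and (6),

$$S_k-\sum_{i\in J}\lambda_i\le\sum_{p_i>k}(\lambda_1-\lambda_{p_i})\le\frac\kappa n\big(jk+\operatorname{inv}(J)\big)\le2\kappa\gamma k+\frac\kappa n\operatorname{inv}(J).$$

Since $2\kappa\gamma\le\epsilon$, we obtain (7). □

The objective function in [9] is a sum of squares. We need to control a spectral norm, so we use instead a Gaussian smoothing of (1), a standard device in nonsmooth optimization [17]. For $\rho>0$, define

$$F(Z):=\mathbb E\|Z+\eta G\|_{\mathcal L},\qquad \eta:=\frac{\rho}{\gamma\sqrt n}. \tag{9}$$

LEMMA 2.2. *The function $F$ is smooth and convex, $\|Z\|_{\mathcal L}\le F(Z)\le\|Z\|_{\mathcal L}+\rho$, and $\nabla F(Z)\in\mathcal B$. Its Hessian $H$ at any point satisfies*

$$\operatorname{rank}H\le m,\qquad \operatorname{tr}H\le\gamma^2n/\rho .$$

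*Proof.* The bounds on $F$ follow from Jensen's inequality and the triangle inequality. By (1), the gradient $b(Z)$ of $\|Z\|_{\mathcal L}$ exists almost everywhere and lies in $\mathcal B$. Therefore $\nabla F(Z)=\mathbb E\,b(Z+\eta G)\in\mathcal B$. The function $F$ is constant along $\mathcal L$, so $\operatorname{rank}H\le m$. Gaussian integration by parts gives

$$\operatorname{tr}H=\eta^{-1}\mathbb E\langle G,b(Z+\eta G)\rangle\le\eta^{-1}\mathbb E\|G\|_{\mathcal L}\le\gamma^2n/\rho.\qquad\square$$

The next argument starts from the formula for the projected Hessian in [9, Theorem 3.4]. We combine it with the trace bound and with a dimension count of the kind used in [7].

THEOREM 2.3. *Let $Y$ be any traceless matrix with margin $(\epsilon,B)$, and let $\rho:=8B\gamma^2/\epsilon$. Every local minimizer $X$ of $F(Y-X)$ on $\mathcal M(\Lambda)$ satisfies $\|Y-X\|_{\mathcal L}\le2\rho$.*

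*Proof.* Put $R:=Y-X$, and let $b$ and $H$ be the gradient and Hessian of $F$ at $R$. For skew-symmetric $K$, the first two derivatives of $F(Y-e^{tK}Xe^{-tK})$ at $t=0$ are

$$-\langle b,[K,X]\rangle\qquad\text{and}\qquad H([K,X])+\langle[K,b],[K,X]\rangle, \tag{10}$$

where $H$ is regarded as a quadratic form. The first vanishes for all $K$, so $[b,X]=0$. Choose an orthonormal basis with $Xu_i=\lambda_iu_i$ and $bu_i=e_iu_i$, arranged so that the $e_i$ are nonincreasing within each eigenspace of $X$.

Call a pair $i<j$ an *inversion* if $e_i<e_j$. For such a pair $0<\lambda_i-\lambda_j\le1$. Let $E_{ij}:=(u_iu_j^T+u_ju_i^T)/\sqrt2$. Any combination $\sum z_{ij}E_{ij}$ over inversions has the form $[K,X]$ with $K$ supported on the same pairs. The second derivative in (10) is nonnegative, so

$$H\Big(\sum z_{ij}E_{ij}\Big)\ge\sum\frac{e_j-e_i}{\lambda_i-\lambda_j}z_{ij}^2\ge\sum(e_j-e_i)z_{ij}^2. \tag{11}$$

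The $E_{ij}$ are orthonormal and $H$ is positive semidefinite. By Lemma 2.2,

$$\#\{\text{inversions}\}\le m,\qquad \sum_{\text{inversions}}(e_j-e_i)\le\gamma^2n/\rho. \tag{12}$$

Suppose that $\|R\|_{\mathcal L}>2\rho$. By convexity,

$$\langle b,R\rangle\ge F(R)-F(0)\ge\|R\|_{\mathcal L}-\rho>\tfrac12\|R\|_{\mathcal L}. \tag{13}$$

Let $t_0$ be a median of the $e_i$. Since $\operatorname{tr}R=0$ and $b-t_0I\in\mathcal V$, (1) and (13) imply $\|b-t_0I\|_1>1/2$.

For $t>t_0$, let $\Pi_t$ be the orthogonal projection onto the span of the $u_i$ with $e_i>t$. For $t<t_0$, let it be the projection onto the span of those with $e_i<t$. Its rank $k(t)$ is at most $n/2$, and

$$b-t_0I=\int_{-\infty}^{\infty}\operatorname{sign}(t-t_0)\,\Pi_t\,dt,\qquad \int_{-\infty}^\infty k(t)\,dt=\|b-t_0I\|_1 .$$

Let $N(t)\le m$ be the number of inversions with $e_i<t<e_j$. For almost every $t>t_0$, the set $J=\{i:e_i>t\}$ has $\operatorname{inv}(J)=N(t)$. Moreover $\langle\Pi_t,X\rangle=\sum_{i\in J}\lambda_i$, while $\langle\Pi_t,Y\rangle\le\sum_{i\le k(t)}y_i$ by Ky Fan's inequality. Thus (7), together with its counterpart for $-Y$ when $t<t_0$, gives

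$$\operatorname{sign}(t-t_0)\langle\Pi_t,R\rangle\le-\epsilon k(t)+BN(t)/n$$

for almost every $t$. Integrating and using (12), we find

$$\langle b,R\rangle\le-\epsilon/2+B\gamma^2/\rho<0. \tag{14}$$

This contradicts (13). □

## 3. Random Rotation.

An approximate solution is not yet a good starting point for Newton's method. The linearized constraints are singular at $X$ whenever $X$ commutes with a nonscalar element of $\mathcal V$, and the minimizer above does commute with $b$. Let

$$\mathcal B_0:=\{\beta\in\mathcal V:\ \|\beta\|_1=1,\ 0\text{ is a median of the eigenvalues of }\beta\}.$$

We seek a lower bound for $\|[X,\beta]\|_1$ that is uniform over $\mathcal B_0$. Such a bound is a quantitative relative of the strong spectral property of [4].

Fix $X_0\in\mathcal M(\Lambda)$ and $\theta>0$. Let $K$ be skew-symmetric with independent $N(0,1/n)$ entries above the diagonal, and put

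$$X_K:=e^{\theta K}X_0e^{-\theta K}.$$

The derivative of $K\mapsto X_K$ has norm at most $2\theta$ with respect to the Frobenius norms.

Uniformity in $\beta$ will come from the following lemma. It combines the rotation argument of Maurey and Pisier [19] with the Sudakov–Fernique inequality [21, Theorem 7.2.11]. The latter states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.

LEMMA 3.1. *Let $\Phi_\beta$, $\beta\in\mathcal B$, be $C^1$ functions of $K$ with $\Phi_0=0$ and $\|\nabla\Phi_\beta(K)-\nabla\Phi_{\beta'}(K)\|_F\le L\|\beta-\beta'\|_F$ for all $K,\beta,\beta'$. Then*

$$\mathbb E\sup_{\beta\in\mathcal B}\big(\Phi_\beta(K)-\mathbb E\Phi_\beta(K)\big)\le3L\gamma .$$

*Proof.* Let $K'$ be an independent copy of $K$, and put $K_\phi:=K\sin\phi+K'\cos\phi$. The pair $(K_\phi,dK_\phi/d\phi)$ has the law of $(K,K')$. Integration over $0\le\phi\le\pi/2$ bounds the left side by

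$$\mathbb E\sup_\beta\big(\Phi_\beta(K)-\Phi_\beta(K')\big)\le\frac\pi2\,\mathbb E\sup_\beta\langle\nabla\Phi_\beta(K),K'\rangle .$$

Given $K$, the last process is Gaussian, with increment variances at most $2L^2\|\beta-\beta'\|_F^2/n$. Comparison with $L\sqrt{2/n}\,\langle\beta,G\rangle$ bounds its expected supremum by $\sqrt2L\gamma$. □

LEMMA 3.2. *There is a number $\mu\in[1-\theta^2,1]$, depending only on $n$ and $\theta$, such that $\mathbb EX_K=\mu X_0$ and $\mathbb E\|X_K-\mu X_0\|_{\mathcal L}\le6\theta\gamma$.*

*Proof.* The map $Z\mapsto\mathbb E\,e^{\theta K}Ze^{-\theta K}$ is self-adjoint and commutes with orthogonal similarities. These act irreducibly on the traceless symmetric matrices, so the map is a scalar $\mu$ there. Furthermore,

$$2(1-\mu)\|X_0\|_F^2=\mathbb E\|X_K-X_0\|_F^2\le\theta^2\,\mathbb E\|[K,X_0]\|_F^2=2\theta^2\|X_0\|_F^2 .$$

For the last assertion, apply Lemma 3.1 to $\Phi_\beta=\langle\beta,X_K\rangle$ with $L=2\theta$. □

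Lemma 3.1 cannot be applied to $\|[X_K,\beta]\|_1$ itself, because the gradient of this function is not Lipschitz in $\beta$. We replace it by a minorant that treats each scale of the spectrum of $\beta$ separately, in the manner of a Littlewood–Paley decomposition. Put

$$g(u):=\frac{u^3}{(1+u^2)^2},\qquad \beta_t:=t\,g(\beta/t)\quad(t>0).$$

Then $\|\beta_t\|\le t$, and for an absolute constant $c_0>0$,

$$\int_0^\infty\|\beta_t\|_F^2\frac{dt}{t^2}=c_0\|\beta\|_1,\qquad \int_0^\infty\beta_t^2\frac{dt}{t^3}\preceq CI,\qquad \int_0^\infty\|\beta_t-\beta'_t\|_F^2\frac{dt}{t}\le C\|\beta-\beta'\|_F^2. \tag{15}$$

The first two statements follow by substituting $u=|x|/t$ for each nonzero eigenvalue $x$. For scalars, the third follows from Minkowski's inequality and $\int_0^\infty g'(u)^2du/u<\infty$. It extends to matrices through the identity

$$\|f(A)-f(A')\|_F^2=\sum_{i,j}(f(a_i)-f(a_j'))^2\,|v_i^*v_j'|^2, \tag{16}$$

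valid for real $f$ and Hermitian $A,A'$ with orthonormal eigenpairs $(a_i,v_i)$ and $(a_j',v_j')$.

For a matrix $W$ with singular values $\nu_1\ge\nu_2\ge\cdots$ and for $a>0$, let

$$h_a(W):=\sum_j\frac{a^2\nu_j^2}{a^2+\nu_j^2},\qquad \Psi_\beta(X):=\int_0^\infty h_{\theta t}([X,\beta_t])\,\frac{dt}{t^2}.$$

LEMMA 3.3. *For $X,X',\beta,\beta'\in\mathcal S$ the following hold, with $C$ independent of $\theta$.*

1. $\Psi_\beta(X)\le C\theta\|[X,\beta]\|_1$.
2. $\Psi_\beta(X-X')\le C(\Psi_\beta(X)+\Psi_\beta(X'))$.
3. *If $\|X\|\le1$, then $\|\nabla\Psi_\beta(X)-\nabla\Psi_{\beta'}(X)\|_F\le C\|\beta-\beta'\|_F$.*

*Proof.* Let $\tau_a(W):=\sum_j\min(\nu_j^2,a^2)$, so that $\tau_a/2\le h_a\le\tau_a$. Weyl's inequality $\nu_{2j-1}(W+W')\le\nu_j(W)+\nu_j(W')$ gives

$$\tau_a(W+W')\le4\big(\tau_a(W)+\tau_a(W')\big).$$

This proves the second assertion.

Put $M:=[X,\beta]$ and $\Gamma:=(\beta/t\pm iI)^{-1}$. Then $\|\Gamma\|\le1$, and

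$$t[X,\Gamma]=-\Gamma M\Gamma,\qquad t[X,\Gamma^2]=-\Gamma^2M\Gamma-\Gamma M\Gamma^2.$$

The function $g$ is a linear combination of $(u\pm i)^{-1}$ and $(u\pm i)^{-2}$. Hence $[X,\beta_t]$ is a sum of six terms $AMA'$ with $\|A\|\,\|A'\|\le C$, and so $h_{\theta t}([X,\beta_t])\le C\tau_{\theta t}(M)$. The first assertion now follows from

$$\int_0^\infty\min(\nu^2,\theta^2t^2)\,\frac{dt}{t^2}=2\theta\nu .$$

At a skew-symmetric $W$, the gradient of $h_a$ is $D(W)=2a^4W(a^2I+W^TW)^{-2}$. We have $iD(W)=f(iW)$, where $f(x)=2a^4x/(a^2+x^2)^2$ and $|f'|\le2$. By (16),

$$\|D(W)-D(W')\|_F\le2\|W-W'\|_F,\qquad D(W)^TD(W)\preceq4W^TW. \tag{17}$$

Let $D_t$ and $D_t'$ be the values of $D$ at $[X,\beta_t]$ and $[X,\beta_t']$, with $a=\theta t$. Then

$$\nabla\Psi_\beta(X)=\int_0^\infty\big(D_t\beta_t+(D_t\beta_t)^T\big)\frac{dt}{t^2},$$

where differentiation under the integral is justified by (15) and (17). It suffices to bound the integrals of $(D_t-D_t')\beta_t$ and $(\beta_t-\beta_t')D_t'$ against $dt/t^2$. For this we use

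$$\Big\|\int A_tA_t'\,\frac{dt}{t^2}\Big\|_F^2\le\int\|A_t\|_F^2\frac{dt}t\cdot\Big\|\int A_t'^{\,T}A_t'\,\frac{dt}{t^3}\Big\|, \tag{18}$$

which is the inequality $\|AA'\|_F\le\|A\|_F\|A'\|$ for a block row and a block column. By (17) and $\|X\|\le1$,

$$\|D_t-D_t'\|_F\le4\|\beta_t-\beta_t'\|_F,\qquad D_t'^{\,T}D_t'\preceq8\big(\beta_t'^{\,2}+X\beta_t'^{\,2}X\big).$$

Thus (15) and (18) bound both integrals by $C\|\beta-\beta'\|_F$. □

It remains to bound the mean of $\Psi_\beta(X_K)$ from below. We need one second moment calculation.

LEMMA 3.4. *If $n\ge4$ and $0$ is a median of the eigenvalues of $T\in\mathcal S$, then*

$$\mathbb E\|[[K,X_0],T]\|_F^2\ge\tfrac12\sigma^2\|T\|_F^2 .$$

*Proof.* The law of $K$ is orthogonally invariant, so we may assume that $T$ is diagonal. Let $T_0=\operatorname{diag}(t_i)$ be its traceless part. Each nonzero eigenvalue of $T$ is separated by $0$ from at least $n/2$ of the eigenvalues. Hence

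$$\|T_0\|_F^2=\frac1{2n}\sum_{i,j}(t_i-t_j)^2\ge\tfrac14\|T\|_F^2.$$

Write $X_0=[x_{ij}]$. For $i\ne j$,

$$n\,\mathbb E\,[K,X_0]_{ij}^2=(x_{ii}-x_{jj})^2+\sum_{k\ne i,j}(x_{ik}^2+x_{jk}^2).$$

Multiply by $(t_i-t_j)^2$ and sum over $i\neq j$. Since $\sum t_i=\sum x_{ii}=0$, the first term contributes

$$2n\sum t_i^2x_{ii}^2+2\|T_0\|_F^2\sum x_{ii}^2+4\Big(\sum t_ix_{ii}\Big)^2\ge2\|T_0\|_F^2\sum x_{ii}^2.$$

The second contributes

$$2\sum_{i\ne k}x_{ik}^2\Big(\|T_0\|_F^2+\frac n2(t_i^2+t_k^2)-(t_i-t_k)^2\Big)\ge2\|T_0\|_F^2\sum_{i\ne k}x_{ik}^2.$$

The total is at least $2n\sigma^2\|T_0\|_F^2$. □

THEOREM 3.5. *There are absolute constants $c_1,c_2>0$ such that, if $n\geq 4$, $\theta^2\le c_1\sigma$ and $\gamma\le c_1\theta\sigma^2$, then with probability at least $1/2$,*

$$\|X_K-\mu X_0\|_{\mathcal L}\le24\theta\gamma\qquad\text{and}\qquad \|[X_K,\beta]\|_1\ge c_2\theta\sigma^2\ \text{ for all }\beta\in\mathcal B_0 .$$

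*Proof.* Fix $\beta\in\mathcal B_0$ and define the quadratic form

$$q(Z):=\int_0^\infty\|[Z,\beta_t]\|_F^2\,\frac{dt}{t^2}.$$

By (15), $q(Z)\le4c_0\|Z\|^2$. The function $g$ preserves signs, so $0$ is a median of the eigenvalues of each $\beta_t$. Lemma 3.4 and (15) give $\mathbb E\,q([K,X_0])\ge c_0\sigma^2/2$.

A positive semidefinite quadratic form in centered Gaussian variables has second moment at most three times its squared mean. By the Paley–Zygmund inequality, $q([K,X_0])\ge c_0\sigma^2/4$ with probability at least $1/12$. Since $\mathbb E\|K\|\le C$, there is an absolute $C_0$ such that, with probability at least $1/24$, both this inequality and $\|K\|\le C_0$ hold.

On that event, Taylor's formula shows that $Z:=X_K-X_{-K}$ satisfies

$$\|Z\|\le4C_0\theta,\qquad \|Z-2\theta[K,X_0]\|\le C\theta^3 .$$

The second bound gives $q(Z)\ge c\,\theta^2\sigma^2$ when $c_1$ is small. The first gives $\|[Z,\beta_t]\|\le8C_0\theta t$, so $h_{\theta t}([Z,\beta_t])\ge c\|[Z,\beta_t]\|_F^2$. Consequently $\Psi_\beta(Z)\ge c\,\theta^2\sigma^2$ on the event. The matrices $X_K$ and $X_{-K}$ have the same law, so the second part of Lemma 3.3 yields

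$$\mathbb E\,\Psi_\beta(X_K)\ge c\,\theta^2\sigma^2\qquad(\beta\in\mathcal B_0).$$

By the third part, Lemma 3.1 applies to $\Phi_\beta=-\Psi_\beta(X_K)$ with $L=C\theta$. The supremum in that lemma is nonnegative, so Markov's inequality shows that, with probability at least $3/4$,

$$\Psi_\beta(X_K)\ge c\,\theta^2\sigma^2-C\theta\gamma\qquad\text{for all }\beta\in\mathcal B_0 .$$

For small $c_1$ the right side is at least half of its first term. The first part of Lemma 3.3 then gives the bound on the commutators. The other bound holds with probability at least $3/4$ by Lemma 3.2. □

## 4. Newton Correction.

Given $X_k\in\mathcal M(\Lambda)$, choose a skew-symmetric $K_k$ of least spectral norm such that

$$X_k+[K_k,X_k]\in\mathcal A,\qquad\text{and set}\qquad X_{k+1}:=e^{K_k}X_ke^{-K_k}. \tag{19}$$

This is an isospectral Newton step of the type found in [11]. The choice of norm makes the region of convergence independent of $n$.

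LEMMA 4.1. *Let $Y\in\mathcal A$, $X_1\in\mathcal M(\Lambda)$ and $\alpha>0$. Suppose that $\|[X_1,\beta]\|_1\ge\alpha$ for all $\beta\in\mathcal B_0$, and that $\|Y-X_1\|_{\mathcal L}\le\alpha^2/32$. Then (19) is well defined and converges to a point of $\mathcal A\cap\mathcal M(\Lambda)$. The residuals $r_k:=\|Y-X_k\|_{\mathcal L}$ satisfy*

$$r_{k+1}\le8r_k^2/\alpha^2,\qquad \|X_{k+1}-X_k\|\le4r_k/\alpha. \tag{20}$$

*Proof.* Suppose that $\|X_k-X_1\|\le\alpha/4$. Then $\|[X_k,\beta]\|_1\ge\alpha/2$ on $\mathcal B_0$. Every nonscalar $\beta\in\mathcal V$ is a multiple of $I$ plus a positive multiple of an element of $\mathcal B_0$, and $Y-X_k$ is traceless. Therefore, for all $\beta\in\mathcal V$,

$$\langle\beta,Y-X_k\rangle\le\frac{2r_k}\alpha\|[X_k,\beta]\|_1=\max\big\{\langle\beta,[K,X_k]\rangle:K^T=-K,\ \|K\|\le2r_k/\alpha\big\}.$$

By the separation theorem, $P(Y-X_k)=P[K,X_k]$ for some $K$ in this ball. Thus $K_k$ exists and $\|K_k\|\le2r_k/\alpha$. The estimates

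$$\|X_{k+1}-X_k-[K_k,X_k]\|\le2\|K_k\|^2,\qquad \|X_{k+1}-X_k\|\le2\|K_k\|$$

give (20). By induction $r_{k+1}\le r_k/4$, and the total displacement is at most $16r_1/(3\alpha)\le\alpha/6$. The supposition therefore holds at every step. The limit lies in $\mathcal M(\Lambda)$ and has residual zero. □

We can now assemble the three steps.

THEOREM 4.2. *There is an absolute constant $c>0$ such that, if $\mathcal A$ contains a matrix with margin $(\epsilon,B)$ and $\gamma\le c\,\epsilon\sigma^4/\sqrt B$, then $\mathcal A\cap\mathcal M(\Lambda)\neq\emptyset$.*

*Proof.* Let $Y$ be such a matrix. Put $\theta^2:=c_3\epsilon$, where $c_3:=\min(1/4,c_1/2)$. By (8), $\theta^2\le c_1\sigma$. If $c$ is small, we also have $n\geq4$ and $\gamma\le c_1\theta\sigma^2$.

Let $\mu$ be as in Lemma 3.2. Then $\|Y/\mu-Y\|\le2\theta^2\le\epsilon/2$, so $Y/\mu$ has margin $(\epsilon/2,B)$. Theorem 2.3, applied to a global minimizer, gives $X_0\in\mathcal M(\Lambda)$ with

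$$\|Y/\mu-X_0\|_{\mathcal L}\le32B\gamma^2/\epsilon .$$

Let $X_1:=X_K$ be a rotation of $X_0$ that satisfies the conclusions of Theorem 3.5, and put $\alpha:=c_2\theta\sigma^2$. Then

$$\|Y-X_1\|_{\mathcal L}\le\frac{32B\gamma^2}\epsilon+24\theta\gamma\le(32c^2+24c)\,\epsilon\sigma^4 .$$

For small $c$ this is at most $c_2^2c_3\epsilon\sigma^4/32=\alpha^2/32$, and Lemma 4.1 applies. □

Theorems 1.2 and 1.3 follow by inserting the two margins of Lemma 2.1 into Theorem 4.2.

## 5. Cost of the Construction.

We count real arithmetic operations, Gaussian samples, spectral decompositions, matrix exponentials, and semidefinite programs of size polynomial in $n$. Each is assumed to be carried out exactly, and round-off is not analyzed.

THEOREM 5.1. *Assume the hypotheses of Theorem 1.2 or Theorem 1.3, with $\epsilon$, respectively $\delta$ and $\kappa$, given. For $0<\zeta<1$, a randomized method returns, with probability at least $1/3$, a matrix in $\mathcal M(\Lambda)$ within spectral distance $\zeta s$ of an exact solution of the (AIEP). The number of operations is polynomial in $n$ and $\log(1/\zeta)$.*

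*Proof.* All the arguments above remain valid when $\gamma$ is replaced by an upper bound, so we use the bound in the hypothesis. By (6), the parameters $\epsilon,B,\sigma,\rho,\eta,\alpha$ and their reciprocals are bounded by polynomials in $n$. We write $O^*(x)$ for a quantity bounded by $x$ times a fixed polynomial in $n$.

The matrix $Y$ is found by one semidefinite program, since a bound on the sum of the $k$ largest eigenvalues is a semidefinite constraint. The rotation requires one random $K$. Each step of (19) is a semidefinite program, and (20) shows that the convergence is quadratic. It remains to compute a point satisfying the conclusion of Theorem 2.3.

Let $\varphi_X(K):=F(Y-e^KXe^{-K})$, with $Y$ as in that theorem. The derivatives of $F$ of order $j=1,2,3$ are bounded by $C\eta^{1-j}$, so those of $\varphi_X$ are $O^*(1)$. Moreover,

$$\nabla F(Z)=\eta^{-1}\mathbb E\big[\|Z+\eta G\|_{\mathcal L}\,G\big],\qquad \nabla^2F(Z)=\eta^{-2}\mathbb E\big[\|Z+\eta G\|_{\mathcal L}\,(G\otimes G-\mathrm{Id})\big].$$

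At the points in question the integrands have variance $O^*(1)$. Hence polynomially many samples determine both derivatives to any inverse polynomial accuracy, with any inverse polynomial probability of failure.

Let $0<\xi<1$. Suppose that at $K=0$ the gradient of $\varphi_X$ has norm above $\xi/2$, or its Hessian has an eigenvalue below $-\xi/2$. By Taylor's formula, a step in the corresponding direction lowers $F$ by at least $\xi^3$ divided by a polynomial in $n$. Since $0\le F\le2+\rho$, polynomially many steps in $n$ and $1/\xi$ lead, with probability at least $2/3$, to an $X$ where the gradient has norm at most $\xi$ and the Hessian is at least $-\xi\,\mathrm{Id}$. We claim that $\|Y-X\|_{\mathcal L}\le2\rho$ if $1/\xi$ is a sufficiently large polynomial in $n$.

With $b$ as in (10), we have $\|[b,X]\|_F\le\xi$. Split the spectrum of $X$ at every gap larger than $\sqrt\xi$, and diagonalize the corresponding diagonal blocks of $b$. In the resulting basis,

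$$X=\Lambda+O^*(\sqrt\xi),\qquad b=\operatorname{diag}(e)+O^*(\sqrt\xi).$$

Put $\chi:=\xi^{1/8}$, and split both lists $\lambda$ and $e$ into clusters at every gap larger than $\chi$. Let $\hat e_i$ be the least value in the cluster of $e_i$. Permute the basis within each cluster of $\lambda$ so that $\hat e$ is nonincreasing there. After this permutation,

$$X=\Lambda+O^*(\chi),\qquad b=\operatorname{diag}(\hat e)+O^*(\chi).$$

Each inversion of $\hat e$ corresponds to two basis vectors whose original values of $\lambda$ and $e$ are oppositely ordered, with both differences larger than $\chi$. For $K$ supported on such pairs, the negative term in (10) has magnitude at least $\chi^2\|K\|_F^2$, whereas all the errors are $O^*(\sqrt\xi)\|K\|_F^2$. Thus (11) holds on these pairs with an additional factor $1/2$ on the right. It follows that $\hat e$ has at most $m$ inversions, and that the sum of $\hat e_j-\hat e_i$ over them is at most $2\gamma^2n/\rho+O^*(\chi)$.

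If $\|Y-X\|_{\mathcal L}>2\rho$, the derivation of (14) now gives

$$\langle b,Y-X\rangle\le-\epsilon/2+2B\gamma^2/\rho+O^*(\chi)=-\epsilon/4+O^*(\chi)<0.$$

This again contradicts (13). □

## 6. Examples.

The following examples show which features of the results are necessary.

EXAMPLE 1. *The order of the margin in Theorem 1.3 is optimal.* Let $p\ge\ell\ge1$ with $p$ even, and let $n=(2\ell+1)p$. Let $\lambda$ consist of $1$ and $-1$, each repeated $n/2$ times, so that $\kappa=2$. Denote the $p\times p$ diagonal blocks of $X$ by $X_{(j)}$, $-\ell\le j\le\ell$. Define $\mathcal A$ by

$$\sum_{j\ge0}X_{(j)}=\ell(1-\delta)I,\qquad \operatorname{tr}X_{(0)}=0,\qquad \sum_{j<0}\operatorname{tr}X_{(j)}=-\ell p(1-\delta).$$

The matrix $Y=(1-\delta)\operatorname{diag}(-I_{\ell p},0_p,I_{\ell p})$ lies in $\mathcal A$ and satisfies (5).

Suppose that $X\in\mathcal A\cap\mathcal M(\Lambda)$, so that $X^2=I$. Let $T_+$ and $T_-$ be its principal submatrices on the blocks with $j>0$ and $j<0$. The entries in the rows of $T_\pm$ that lie outside $T_\pm$ have sum of squares

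$$\operatorname{tr}(I-T_\pm^2)\le2\operatorname{tr}(I\mp T_\pm)=2\ell p\delta .$$

Also $X_{(0)}\succeq-\ell\delta I$ and $X_{(0)}$ is traceless, so $\|X_{(0)}\|_F^2\le\|X_{(0)}\|_1\le2\ell p\delta$. The $p$ middle rows of $X$ are unit vectors, and therefore $p\le6\ell p\delta$. Hence there is no solution for $\delta=1/(7\ell)$.

An element $\beta\in\mathcal V$ is block diagonal, with blocks $A$ for $j>0$, $A+aI$ for $j=0$, and $a'I$ for $j<0$. If $\|\beta\|_1\le1$, then $\|A\|_1\le1/\ell$, $|a|\le1/p$ and $|a'|\le1/(\ell p)$. Consequently

$$\mathbb E\|G\|_{\mathcal L}\le\frac1\ell\,\mathbb E\Big\|\sum_{j\ge0}G_{(j)}\Big\|+\frac2{\sqrt p}\le C\sqrt{p/\ell},$$

and $\gamma\le C/\ell$. We thus have unsolvable problems with $\gamma\le C\delta$, for arbitrarily small $\delta$ and arbitrarily large $n$.

EXAMPLE 2. *A vanishing margin requires $d=o(n)$ in Corollary 1.4.* Keep the same $\lambda$, let $d<n$ be even, and let $Y=(1-\delta)\operatorname{diag}(0_d,I,-I)$, where the last two blocks have equal size. Prescribe the diagonal and the leading $d\times d$ block of $Y$. The count in Example 1 shows that a completion with eigenvalues $\lambda$ requires $d\le2(n-d)\delta$. So $\delta\ge d/(2n)$ is necessary.

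EXAMPLE 3. *The shift in (3) and the regularity in Theorem 1.3 cannot be dropped.* For even $n\ge6$, let $\lambda$ consist of a single $3$, then $n/2-2$ copies of $1$, and $n/2+1$ copies of $-1$. Prescribe the trace to be zero and the leading $2\times2$ block to be $\frac32I$. Then $m=4$ and $\gamma\le2/\sqrt n$, while $\sigma\geq 1/4$. The completion $\operatorname{diag}(\frac32I_2,-\frac3{n-2}I_{n-2})$ satisfies (5) with $\delta=1/4$. It also satisfies (3) with $\epsilon=1/16$ if $w$ is replaced by $0$. Yet there is no solution, because interlacing requires $\lambda_2\ge3/2$.

EXAMPLE 4. *Tridiagonal matrices lie outside the theory.* For the tridiagonal problem considered in [9], $m$ is about $n^2/2$, and $\gamma$ is not small by (6). An elementary reduction shows that this problem is NP-hard when zero off-diagonal entries are allowed.

Deciding whether $2p$ given integers can be split into pairs with given sums $t_1,\dots,t_p$ is NP-hard, since it contains numerical matching with target sums [12]. Let $\omega$ exceed all the $2p$ integers. Take them, together with $p-1$ copies of $\omega$, as the spectrum, and take the diagonal

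$$(t_1/2,\ t_1/2,\ \omega,\ t_2/2,\ t_2/2,\ \omega,\ \dots,\ t_p/2,\ t_p/2).$$

A diagonal entry equal to the largest eigenvalue forces the rest of its row to vanish. A tridiagonal solution therefore splits into the entries $\omega$ and blocks of order two. The $k$th block can have any two real eigenvalues with sum $t_k$, so a solution exists exactly when the pairing does.

## 7. Conclusion.

When $\gamma$ is small, majorization decides the solvability of the (AIEP) up to a small margin. This answers Chu's question, to within that margin, for all patterns that prescribe the diagonal and $o(n)$ entries in each row. Under the same hypotheses a solution can be computed by descent, one random rotation, and Newton's method. For regular spectra the margin has the optimal order in $\gamma$. We do not claim that the powers of $\epsilon$, $\sigma$ and $\kappa$ are optimal. For prescribed entries and regular spectra, the best margin lies between the orders $d/n$ and $\sqrt{(d+\log n)/n}$, and its exact order remains open.

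## REFERENCES

[1] Y. H. Au-Yeung and N. K. Tsing, An extension of the Hausdorff–Toeplitz theorem on the numerical range, Proc. Amer. Math. Soc., 89(1983), 215–218.

[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math., 234(2023), 419–487; arXiv:2108.06312.

[3] A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, Ann. Probab., 44(2016), 2479–2506.

[4] W. Barrett, S. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin and B. L. Shader, Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph, Electron. J. Combin., 24(2017), P2.40.

[5] A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom., 13(1995), 189–202.

[6] A. Barvinok and M. Rudelson, When a system of real quadratic equations has a solution, Adv. Math., 403(2022); arXiv:2106.08119.

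[7] N. Boumal, V. Voroninski and A. S. Bandeira, Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, Comm. Pure Appl. Math., 73(2020), 581–608.

[8] U. Candogan, Y. S. Soh and V. Chandrasekaran, A note on convex relaxations for the inverse eigenvalue problem, Optim. Lett., 15(2021); arXiv:1911.02225.

[9] M. T. Chu, Constructing a Hermitian matrix from its diagonal entries and eigenvalues, SIAM J. Matrix Anal. Appl., 16(1995), 207–217.

[10] M. T. Chu, F. Diele and I. Sgura, Gradient flow methods for matrix completion with prescribed eigenvalues, Linear Algebra Appl., 379(2004), 85–112.

[11] S. Friedland, J. Nocedal and M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal., 24(1987), 634–667.

[12] M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

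[13] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, Amer. J. Math., 76(1954), 620–630.

[14] H. J. Landau, The inverse eigenvalue problem for real symmetric Toeplitz matrices, J. Amer. Math. Soc., 7(1994), 749–767.

[15] C.-K. Li and Y.-T. Poon, Principal submatrices of a Hermitian matrix, Linear Multilinear Algebra, 51(2003), 199–208.

[16] Y. Luan and T.-Y. Tam, Planar convexity of isotropy orbits via cohomology and common zeros, arXiv:2611.02575, 2026.

[17] Y. Nesterov and V. Spokoiny, Random gradient-free minimization of convex functions, Found. Comput. Math., 17(2017), 527–566.

[18] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res., 23(1998), 339–358.

[19] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Probability and Analysis, Lecture Notes in Math. 1206, Springer-Verlag, Berlin, 1986, 167–241.

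[20] R. Sanyal, F. Sottile and B. Sturmfels, Orbitopes, Mathematika, 57(2011), 275–314.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.
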